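\documentclass[notitlepage,leqno]{article}
\usepackage{amssymb,amsfonts}
\usepackage[leqno]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Q}{\mathbf{R}_+^2}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bt}{\overline{\tau}}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Proof of the Viscosity Characterization of Optimal Dividends
for Two Collaborating Insurance Companies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal dividend problem for two insurance companies that cover
each other's deficits and have independent compound Poisson surplus processes
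with continuous claim size distributions. Albrecher, Azcue and Muler showed that
the optimal value function is a viscosity solution of the
Hamilton-Jacobi-Bellman equation in the open quadrant, and that it is the
smallest locally Lipschitz viscosity supersolution satisfying a growth
condition. We give a short proof of this theorem. It conditions once on the
first claim and is deterministic from then on, so that no martingales, exit
times or stochastic calculus are needed. The proof shows that the growth
condition can be dropped, and that the iterative approximation of the value
function converges uniformly at a geometric rate.
\end{abstract}

\section{Introduction}

The problem of paying dividends out of an insurance portfolio so as to maximize
their expected present value goes back to de Finetti \cite{DeF}. For the
compound Poisson model, Gerber \cite{Ger} established the optimality of band
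strategies. The optimal value function of this model need not be
differentiable, and Azcue and Muler \cite{AM05} characterized it as the smallest
viscosity supersolution of a Hamilton-Jacobi-Bellman (HJB) equation; see
\cite{AM14,Sch} for accounts of the univariate theory.

Albrecher, Azcue and Muler \cite{AAM} obtained the same characterization for two
companies, each of which pays the deficit of the other whenever it can
(Corollary 8 and Proposition 10 there). Their proof adapts the univariate one in
\cite{AM14} and has three substantial parts. It starts from a dynamic
programming principle for arbitrary stopping times. The subsolution property is
then derived from a specially built test function, several exit times, a change
of variables formula with lump sums and two compensated martingales. For
minimality, a supersolution is mollified, the stochastic calculus is repeated,
and the localization and the mollification are removed in turn. The later
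treatments of related multidimensional models that we know of
\cite{AMP,AM21,SH} follow the same line.

The aim of this paper is to prove the theorem of \cite{AAM} without these three
parts. We keep its model (independent compound Poisson processes with continuous
claim size distributions), its class of strategies and its notion of viscosity
solution, in which supersolutions are locally Lipschitz. The argument is as
follows.
\begin{enumerate}
\item[(i)] Up to the first claim, a strategy is a deterministic function of
time. Hence the optimal value function $V$ is a fixed point of an operator $T$
defined by a deterministic control problem. This is the only step, apart from
elementary bounds, that involves probability.
\item[(ii)] A supersolution satisfies the HJB inequalities almost everywhere.
After averaging the dividends in time and translating the initial surplus
slightly, a deterministic surplus path spends no time in the exceptional set.
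The ordinary chain rule then gives minimality.
\item[(iii)] The subsolution property follows from minimality: if it failed at
some point, $V$ could be lowered near that point.
\end{enumerate}
No growth or sign condition on the supersolution is needed. The same lemmas also
give the characterization of the iterates in \cite[Section 5]{AAM}, together
with a uniform geometric error bound. The curve strategies and the numerical
example of \cite{AAM} are not revisited here.

The individual devices are classical, and our contribution is to combine them
for this singular control problem. The reduction to deterministic control
between jumps comes from the theory of piecewise deterministic processes; see
Davis \cite{Dav} and, in connection with viscosity solutions, Soner \cite{Son}
and Davis and Farid \cite{DF}. The operator $T$ is a deterministic form of the
iteration step in \cite{AAM}, and Lemmas \ref{bounds} and \ref{T} use the same
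elementary strategies as Lemmas 2 and 3 there. Paying a lump sum to reach a grid
point is a usual way to avoid measurable selection, see e.g. \cite{TBG}.
Translating a path off a null set is a familiar device for Lipschitz solutions
of Hamilton-Jacobi inequalities, and the local test function in Lemma \ref{test}
goes back to Crandall, Evans and Lions \cite{CEL}. Step (iii) is the bump
argument of Perron's method, due to Ishii \cite{Ish}; Bayraktar and S\^{\i}rbu
\cite{BS} use a stochastic version of it to bypass dynamic programming for
diffusions.

Section \ref{sec2} describes the model. In Section \ref{sec3} we state the
theorem, derive the fixed point equation and show that $V$ is a supersolution.
Section \ref{sec4} proves minimality and the subsolution property, and Section
\ref{sec5} treats the iteration.

\section{Model}\label{sec2}

Company $k$ ($k=1,2$) receives premiums at rate $p_k>0$. Its claims arrive
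according to a Poisson process with intensity $\lambda_k>0$, and their sizes are
positive with continuous distribution function $F^k$. The two arrival processes
and all claim sizes are independent. Dividends are discounted at rate $\delta>0$
and weighted by $a_1,a_2\ge0$, where $a_1+a_2=1$. We write
\[
\ba=(a_1,a_2),\quad \bp=(p_1,p_2),\quad p=\ba\cdot\bp,\quad
\lambda=\lambda_1+\lambda_2,\quad c=\delta+\lambda,\quad \rho=\lambda/c<1 .
\]
The pair of surpluses is denoted by $z=(x,y)\in\Q=[0,\infty)^2$, and
inequalities between vectors are componentwise.

A claim of size $\alpha$ for Company $k$ is recorded as the mark $m=(k,\alpha)$.
Let $\nu(\{k\}\times d\alpha)=\lambda_k\,dF^k(\alpha)$, a measure of total mass
$\lambda$. The time and mark of the first claim then have the joint law
$e^{-\lambda s}ds\,\nu(dm)$. If $\alpha\le x+y$, the claim is \emph{covered},
with the help of the partner if necessary, and the surplus moves from $z$ to
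\[
\Gamma_m z=\begin{cases}
\big((x-\alpha)^+,\;y-(\alpha-x)^+\big), & k=1,\\
\big(x-(\alpha-y)^+,\;(y-\alpha)^+\big), & k=2.
\end{cases}
\]
Note that $0\le\Gamma_m z\le z$. If $\alpha>x+y$, Company $k$ is ruined and the
other company continues alone, which gives the terminal reward
\[
R_m(z)=a_2V_2^0(y)\quad(k=1),\qquad R_m(z)=a_1V_1^0(x)\quad(k=2).
\]
Here $V_k^0$ is the optimal dividend value function of Company $k$ on its own.
We only use that $V_k^0$ is continuous on $[0,\infty)$ with
$0\le V_k^0(x)\le x+p_k/\delta$, see \cite[Chapter 1]{AM14}. (The bound holds
because dividends up to time $t$ cannot exceed $x+p_kt$. Continuity follows from
$V_k^0(x)\le V_k^0(x+p_kt)\le e^{(\delta+\lambda_k)t}V_k^0(x)$, obtained by
paying a lump sum and by waiting, respectively.) In particular,
\begin{equation}\label{R}
0\le R_m(z)\le\ba\cdot z+p/\delta .
\end{equation}

A dividend strategy $L=(L^1_t,L^2_t)$ gives the cumulative payments of the two
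companies. The controlled surplus $Z_t$ starts at $z$, satisfies
$dZ_t=\bp\,dt-dL_t$ between claims and jumps as above at claims, up to the time
$\bt$ of the first uncovered claim, whose mark we call $\overline m$. The
strategy is \emph{admissible}, written $L\in\Pi_z$, if $L_0=0$, if $L$ is
non-decreasing, left-continuous and predictable for the filtration of the
claims, and if $Z_t\in\Q$ for $t<\bt$. Its value and the optimal value function
are
\begin{equation}\label{V}
V_L(z)=E\Big(\int_{[0,\bt)}e^{-\delta s}\,\ba\cdot dL_s
+e^{-\delta\bt}R_{\overline m}(Z_{\bt-})\Big),\qquad
V(z)=\sup_{L\in\Pi_z}V_L(z),
\end{equation}
where the terminal term is zero if $\bt=\infty$. This is the problem of
\cite{AAM} in vector notation. We will use repeatedly that, by Tonelli's
theorem,
\begin{equation}\label{parts}
\int_{[0,\infty)}e^{-\kappa s}\,dL_s=\kappa\int_0^\infty e^{-\kappa s}L_s\,ds
\qquad(\kappa>0).
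\end{equation}

\begin{lemma}\label{bounds}
For all $z\in\Q$ we have $\ba\cdot z\le V(z)\le\ba\cdot z+p/\delta$.
\end{lemma}

\begin{proof}
Paying out $z$ at once gives the lower bound. For the upper bound, let
$L\in\Pi_z$. Claims never raise either surplus, so $L_t+Z_t\le z+t\bp$ for
$t<\bt$. Extend $L$ by $L_t=z+t\bp$ for $t>\bt$. The extension pays at least
$Z_{\bt-}$ at time $\bt$ and all premiums afterwards, which by (\ref{R}) is
worth at least the terminal reward. By (\ref{parts}), the random variable in
(\ref{V}) is therefore at most
$\delta\int_0^\infty e^{-\delta s}\ba\cdot(z+s\bp)\,ds=\ba\cdot z+p/\delta$.
\end{proof}

Accordingly, let $\M$ be the set of continuous functions $w$ on $\Q$ with
$\ba\cdot z\le w(z)\le\ba\cdot z+p/\delta$, and let $\|\cdot\|$ be the supremum
norm on $\Q$.

\section{Hamilton-Jacobi-Bellman equation}\label{sec3}

For a function $w$ on $\Q$, let $w_m(z)=w(\Gamma_mz)$ if the claim $m$ is
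covered at $z$, and $w_m(z)=R_m(z)$ otherwise. For continuous $w$, define
\[
H_w(z)=\int w_m(z)\,\nu(dm).
\]
This is the function $\mathcal I(w)+U$ of \cite{AAM}. It is continuous by
dominated convergence, because $w_m$ is continuous at $(x,y)$ unless
$\alpha=x+y$, and these marks form a $\nu$-null set. For continuous
$w,\widetilde w$ and a constant $K\ge0$, we clearly have
\begin{equation}\label{mono}
w\le\widetilde w+K\quad\Longrightarrow\quad H_w\le H_{\widetilde w}+\lambda K .
\end{equation}
Put
\[
G_w(u)=\max\{\bp\cdot\nabla u-cu+H_w,\;a_1-u_x,\;a_2-u_y\}.
\]
The HJB equation of problem (\ref{V}) is
\begin{equation}\label{HJB}
G_u(u)=0 .
\end{equation}

\begin{definition}\label{visc}
Let $u:\Q\to\mathbf R$ be locally Lipschitz. It is a viscosity supersolution of
(\ref{HJB}) at $z$ if $G_\varphi(\varphi)(z)\le0$ for every
$\varphi\in C^1(\Q)$ with $\varphi\le u$ and $\varphi(z)=u(z)$. It is a
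viscosity subsolution at $z$ if $G_\psi(\psi)(z)\ge0$ for every $\psi\in C^1(\Q)$
with $\psi\ge u$ and $\psi(z)=u(z)$. We call $u$ a viscosity supersolution if it
is one at every point of $(0,\infty)^2$.
\end{definition}

These are the notions of \cite[Definition 5]{AAM}. As in
\cite[Proposition 6]{AAM}, the supersolution property concerns interior points.
We will prove the following result.

\begin{theorem}\label{main}
For the model of Section \ref{sec2}, the following hold.
\begin{enumerate}
\item[(a)] $V$ is locally Lipschitz, it is a viscosity supersolution of
(\ref{HJB}), and it is a viscosity subsolution at every point of $\Q$.
\item[(b)] Every viscosity supersolution $u$ of (\ref{HJB}) satisfies $u\ge V$
on $\Q$.
\end{enumerate}
\end{theorem}

By Lemma \ref{bounds}, $V$ satisfies the growth condition
$u(z)\le K+\ba\cdot z$ of \cite{AAM}. So $V$ is in particular the smallest
viscosity supersolution with this growth.

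We begin with the deterministic problem. A \emph{plan} for $z\in\Q$ is a
non-decreasing, left-continuous function $\ell:[0,\infty)\to\Q$ with $\ell_0=0$
whose path $z_s=z+s\bp-\ell_s$ stays in $\Q$. Let $\Lambda_z$ be the set of
these plans. For $w\in\M$, define
\[
J_w(z,\ell)=\int_0^\infty e^{-cs}\big(c\,\ba\cdot\ell_s+H_w(z_s)\big)\,ds,
\qquad Tw(z)=\sup_{\ell\in\Lambda_z}J_w(z,\ell).
\]

\begin{lemma}\label{T}
If $w\in\M$, then $Tw$ belongs to $\M$ and is locally Lipschitz. For $z,d\in\Q$
and $t\ge0$,
\begin{align}
Tw(z+d)&\ge Tw(z)+\ba\cdot d,\label{pay}\\
Tw(z)&\ge\int_0^te^{-cs}H_w(z+s\bp)\,ds+e^{-ct}\,Tw(z+t\bp).\label{wait}
\end{align}
\end{lemma}

\begin{proof}
From (\ref{R}) and $\Gamma_mz\le z$ we get
$0\le H_w(z)\le\lambda(\ba\cdot z+p/\delta)$. Hence
\[
0\le Tw(z)\le\int_0^\infty e^{-cs}\big(c\,\ba\cdot(z+s\bp)+\lambda p/\delta\big)\,ds
=\ba\cdot z+p/\delta .
\]
To obtain (\ref{pay}), use the plans $d\,I_{\{s>0\}}+\ell_s$ with
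$\ell\in\Lambda_z$. To obtain (\ref{wait}), use the plans $\ell_{(s-t)^+}$ with
$\ell\in\Lambda_{z+t\bp}$. By (\ref{pay}), $Tw$ is non-decreasing and
$Tw(z)\ge\ba\cdot z$. Finally, for $z,z'\in\Q$ and $t=|z-z'|/\min\{p_1,p_2\}$ we
have $z'\le z+t\bp$, so
\[
Tw(z')\le Tw(z+t\bp)\le e^{ct}\,Tw(z).
\]
Since $z$ and $z'$ can be interchanged and $Tw$ is locally bounded, $Tw$ is
locally Lipschitz.
\end{proof}

The next lemma takes the place of the dynamic programming principle. It assumes
no regularity of $V$.

\begin{lemma}\label{first}
For every $w\in\M$ we have $\|V-Tw\|\le\rho\,\|V-w\|$.
\end{lemma}

\begin{proof}
Let $D=\|V-w\|$, which is finite by Lemma \ref{bounds}. For the filtration of a
marked point process, predictability means that $L_t$ is a measurable function
of $t$ and of the claims arriving strictly before $t$ (see \cite{Jac}). Thus, up
to and including the time of the first claim, a strategy $L\in\Pi_z$ equals a
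deterministic function $\ell$. We have $\ell\in\Lambda_z$, since every bounded
time interval is free of claims with positive probability. If the first claim
arrives at time $s$, has mark $m$ and is covered, the remaining payments
$L^{s,m}_t=L_{s+t}-\ell_s$ form a strategy in $\Pi_{\Gamma_mz_s}$. (This is
needed only for almost all $(s,m)$, so null sets play no role.) It is driven by
the later claims, which form an independent copy of the claim process.
Conversely, a plan and a measurable family of such continuations define an
admissible strategy.

There is no claim up to time $s$ with probability $e^{-\lambda s}$. Conditioning
on the first claim and using (\ref{parts}), we therefore get
\begin{equation}\label{split}
V_L(z)=\int_0^\infty e^{-cs}\Big(c\,\ba\cdot\ell_s+\int r(s,m)\,\nu(dm)\Big)ds,
\end{equation}
where $r(s,m)=V_{L^{s,m}}(\Gamma_mz_s)$ if the claim is covered and
$r(s,m)=R_m(z_s)$ otherwise. Replacing $r(s,m)$ by $w_m(z_s)$ turns the right
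side into $J_w(z,\ell)$. As $r(s,m)\le w_m(z_s)+D$, it follows that
$V\le Tw+\rho D$.

For the opposite bound, fix $\ell\in\Lambda_z$ and $h>0$. For each grid point
$g\in h\mathbf Z^2\cap\Q$, choose $L^g\in\Pi_g$ with $V_{L^g}(g)\ge w(g)-D-h$.
Let $[\zeta]$ be the largest grid point with $[\zeta]\le\zeta$, and put
$w^h(\zeta)=w([\zeta])$. Follow $\ell$ until the first claim. If that claim is
covered and leaves the surplus $\zeta$, pay $\zeta-[\zeta]$ at once and then
follow $L^{[\zeta]}$. This family of continuations is measurable because the
grid is countable, and it satisfies $r(s,m)\ge w^h_m(z_s)-D-h$. As $h\to0$ we
have $0\le w^h\to w$ pointwise, so (\ref{split}) and Fatou's lemma give
$V(z)\ge J_w(z,\ell)-\rho D$. Hence $V\ge Tw-\rho D$.
\end{proof}

\begin{corollary}\label{fixed}
$V\in\M$ and $V=TV$. In particular, $V$ is locally Lipschitz.
\end{corollary}

\begin{proof}
For any $w\in\M$, Lemmas \ref{T} and \ref{first} show that $T^nw\in\M$ converges
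uniformly to $V$. So $V\in\M$, and we can apply Lemma \ref{first} with $w=V$.
\end{proof}

\begin{proposition}\label{super}
Let $w\in\M$ and $z\in(0,\infty)^2$. If $\varphi\le Tw$ is differentiable at $z$
and $\varphi(z)=Tw(z)$, then $G_w(\varphi)(z)\le0$. In particular, $V$ is a
viscosity supersolution of (\ref{HJB}).
\end{proposition}

\begin{proof}
By (\ref{pay}), $\varphi(z-d)\le\varphi(z)-\ba\cdot d$ for small $d\in\Q$, so
$\nabla\varphi(z)\ge\ba$. Inequality (\ref{wait}) remains true at $z$ with
$\varphi$ in place of $Tw$, and it is an equality at $t=0$. Differentiating
there gives $\bp\cdot\nabla\varphi(z)-c\varphi(z)+H_w(z)\le0$. For the last
statement, take $w=V$. By (\ref{mono}), a test function $\varphi\le V=TV$
satisfies $G_\varphi(\varphi)(z)\le G_V(\varphi)(z)\le0$.
\end{proof}

\section{Smallest Viscosity Solution}\label{sec4}

By Rademacher's theorem, a locally Lipschitz function $u$ on $\Q$ is
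differentiable almost everywhere (a.e.). Integrating along almost every
horizontal and vertical line and using continuity, we see that
\begin{equation}\label{lower}
\nabla u\ge\ba\ \text{ a.e.}\quad\Longrightarrow\quad
u(z)\ge u(0)+\ba\cdot z\ \text{ for all }z\in\Q .
\end{equation}
The first lemma of this section is a comparison result for the deterministic
problem.

\begin{lemma}\label{comp}
Let $w\in\M$, and let $u$ be locally Lipschitz on $\Q$ with $G_w(u)\le0$ a.e.
Then $u\ge Tw$.
\end{lemma}

\begin{proof}
Let $N$ be a Borel null set outside of which $u$ is differentiable and
$G_w(u)\le0$. Fix $z\in\Q$, and suppose first that $\ell\in\Lambda_z$ is locally
Lipschitz. For each $s$, the set $\{\xi\in\Q:z_s+\xi\in N\}$ is null. By
Fubini's theorem, almost every $\xi\in\Q$ therefore satisfies $z_s+\xi\notin N$
for almost every $s$. For such $\xi$, the function
$s\mapsto e^{-cs}u(z_s+\xi)$ is locally Lipschitz. Since $\ell'_s\ge0$, its
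derivative is a.e.
\[
e^{-cs}\big((\bp-\ell_s')\cdot\nabla u-cu\big)(z_s+\xi)
\le-e^{-cs}\big(\ba\cdot\ell'_s+H_w(z_s+\xi)\big).
\]
Integrate over $[0,t]$ and let $t\to\infty$. As $u$ is bounded below by
(\ref{lower}), we obtain with (\ref{parts})
\begin{equation}\label{shift}
u(z+\xi)\ge J_w(z+\xi,\ell)\qquad\text{for almost every }\xi\in\Q .
\end{equation}

For an arbitrary $\ell\in\Lambda_z$ and $h>0$, put
$\ell^h_s=h^{-1}\int_{(s-h)^+}^s\ell_t\,dt$. This function is non-decreasing and
locally Lipschitz with $0\le\ell^h\le\ell$, so it is a plan for $z$. By
left-continuity, $\ell^h_s\to\ell_s$ for every $s$ as $h\to0$. Choose
$\xi_h\in\Q$ with $|\xi_h|<h$ such that (\ref{shift}) holds for $\ell^h$ and
$\xi_h$. Since $H_w$ is continuous and non-negative, Fatou's lemma gives
\[
u(z)=\lim_{h\to0}u(z+\xi_h)\ge\liminf_{h\to0}J_w(z+\xi_h,\ell^h)\ge J_w(z,\ell).
\]
Now take the supremum over $\ell$.
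\end{proof}

Definition \ref{visc} evaluates the integral term at the test function. To pass
to an almost everywhere inequality, we thus need test functions that are
uniformly close to $u$.

\begin{lemma}\label{test}
Let $u$ be continuous on $\Q$ and differentiable at $z\in(0,\infty)^2$, and let
$\eta>0$. There is $\varphi\in C^1(\Q)$ with $u-\eta\le\varphi\le u$,
$\varphi(z)=u(z)$ and $\nabla\varphi(z)=\nabla u(z)$.
\end{lemma}

\begin{proof}
For small $t>0$, let $\omega(t)$ be the supremum of
$|u(z+\xi)-u(z)-\xi\cdot\nabla u(z)|/|\xi|$ over $0<|\xi|\le t$, and let
$\omega(0)=0$. Then $\omega$ is continuous and non-decreasing. The function
\[
\varphi_0(z+\xi)=u(z)+\xi\cdot\nabla u(z)-\int_0^{2|\xi|}\omega(t)\,dt
\]
is $C^1$ near $z$ and has the same value and gradient as $u$ at $z$. The
integral is at least $|\xi|\,\omega(|\xi|)$, so $u-\eta\le\varphi_0\le u$ on a
small open ball $B$ around $z$. Continuous functions on $\Q$ are uniform limits
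of smooth ones (by a partition of unity), so there is a smooth $\varphi_1$ with
$u-\eta\le\varphi_1\le u$ on $\Q$. Take
$\varphi=\chi\varphi_0+(1-\chi)\varphi_1$, where $0\le\chi\le1$ is smooth, has
compact support in $B$ and equals $1$ near $z$.
\end{proof}

\begin{proposition}\label{minimal}
Every viscosity supersolution $u$ of (\ref{HJB}) satisfies $u\ge V$.
\end{proposition}

\begin{proof}
At an interior point $z$ where $u$ is differentiable, Lemma \ref{test} and
(\ref{mono}) give
$G_u(u)(z)\le G_\varphi(\varphi)(z)+\lambda\eta\le\lambda\eta$ for every
$\eta>0$. Thus $G_u(u)\le0$ a.e. By (\ref{lower}) and Lemma \ref{bounds}, the
number $K=\sup(V-u)^+$ is finite. By (\ref{mono}) we have
$H_V\le H_u+\lambda K$, and since $c\rho=\lambda$,
\[
G_V(u+\rho K)\le G_u(u)\le0\quad\text{a.e.}
\]
Lemma \ref{comp} yields $u+\rho K\ge TV=V$. Hence $K\le\rho K$, that is, $K=0$.
\end{proof}

\begin{proposition}\label{sub}
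Let $w\in\M$ and $z_0\in\Q$. If $\psi\in C^1(\Q)$ satisfies $\psi\ge Tw$ and
$\psi(z_0)=Tw(z_0)$, then $G_w(\psi)(z_0)\ge0$. In particular, $V$ is a
viscosity subsolution of (\ref{HJB}) at every point of $\Q$.
\end{proposition}

\begin{proof}
Suppose that $G_w(\psi)(z_0)<0$, and put
$\psi_\varepsilon(z)=\psi(z)+|z-z_0|^2-\varepsilon$. By continuity, we can fix
$\varepsilon>0$ so small that $G_w(\psi_\varepsilon)(z)<0$ for all $z\in\Q$ with
$|z-z_0|^2<\varepsilon$. The function $u=\min\{Tw,\psi_\varepsilon\}$ is locally
Lipschitz. Let $z$ be an interior point where it is differentiable. If
$u(z)=Tw(z)$, then $G_w(u)(z)\le0$ by Proposition \ref{super} with $\varphi=u$.
If $u(z)<Tw(z)$, then $u=\psi_\varepsilon$ near $z$, and
$\psi_\varepsilon(z)<\psi(z)$ forces $|z-z_0|^2<\varepsilon$, so again
$G_w(u)(z)\le0$. Lemma \ref{comp} now gives $u\ge Tw$, which contradicts
$u(z_0)=Tw(z_0)-\varepsilon$.

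For the last statement, take $w=V$. By (\ref{mono}), a test function
$\psi\ge V=TV$ satisfies $G_\psi(\psi)(z_0)\ge G_V(\psi)(z_0)\ge0$.
\end{proof}

Corollary \ref{fixed} and Propositions \ref{super}, \ref{minimal} and \ref{sub}
complete the proof of Theorem \ref{main}. The verification result of \cite{AAM}
follows at once.

\begin{corollary}
Let $L^z\in\Pi_z$ for each $z\in\Q$. If $z\mapsto V_{L^z}(z)$ is a viscosity
supersolution of (\ref{HJB}), then it equals $V$.
\end{corollary}

\section{Iterative Approach}\label{sec5}

Let $\Pi_z^0$ consist of the single strategy $L_t=z+t\bp$ ($t>0$), which pays
out everything and ends at the first claim. For $n\ge1$, let $\Pi_z^n$ be the
set of admissible strategies that switch to this rule right after the $n$-th
claim. Put $V^n(z)=\sup_{L\in\Pi^n_z}V_L(z)$. The HJB equation for $V^n$ in
\cite{AAM} is
\begin{equation}\label{HJBn}
G_{V^{n-1}}(u)=0 .
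\end{equation}
Its viscosity super- and subsolutions are defined as in Definition \ref{visc},
with $G_{V^{n-1}}$ in place of $G_\varphi$ and $G_\psi$.

\begin{proposition}
For $n\ge1$ we have $V^n=TV^{n-1}$. This function is the smallest viscosity
supersolution of (\ref{HJBn}), and it is a viscosity subsolution at every point
of $\Q$. Moreover, $V^{n-1}\le V^n$ and
\[
0\le V-V^n\le\Big(\frac{\lambda}{\delta+\lambda}\Big)^{n+1}\frac p\delta .
\]
\end{proposition}

\begin{proof}
By (\ref{split}),
\[
V^0(z)=\ba\cdot z+\big(p+\lambda_1a_2V_2^0(0)+\lambda_2a_1V_1^0(0)\big)/c .
\]
Since $V^0\le V$, Lemma \ref{bounds} gives $V^0\in\M$ and
$\|V-V^0\|\le p/\delta-p/c=\rho\,p/\delta$. A strategy belongs to the class
$\Pi^n$ exactly when its continuations after the first claim belong to
$\Pi^{n-1}$, and each class is preserved by adding an initial lump sum. So the
proof of Lemma \ref{first}, with continuations taken from $\Pi^{n-1}$, shows
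that $\|V^n-Tw\|\le\rho\|V^{n-1}-w\|$ for $w\in\M$. Taking $w=V^{n-1}$, we get
$V^n=TV^{n-1}\in\M$ by induction.

Propositions \ref{super} and \ref{sub} with $w=V^{n-1}$ give the super- and
subsolution properties. By Lemma \ref{test}, any viscosity supersolution $u$ of
(\ref{HJBn}) satisfies $G_{V^{n-1}}(u)\le0$ a.e., so $u\ge V^n$ by Lemma
\ref{comp}. Finally, $\Pi^{n-1}_z\subset\Pi^n_z\subset\Pi_z$ gives
$V^{n-1}\le V^n\le V$, and Lemma \ref{first} gives
$\|V-V^n\|\le\rho^n\|V-V^0\|$.
\end{proof}

\end{document}
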